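\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\T}{^\intercal}

\title{A Simpler Proof of the Generalized von Neumann Reduction\\
from Linear Programs to Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adler, Bullinger, and Vazirani showed that a linear program with positive objective and constraint vectors is equivalent to the zero-sum game played on its rescaled constraint matrix. We give a simpler proof of their theorem in full. The idea is to play the maximin strategies of the game against arbitrary feasible points of the primal and dual programs. This yields two inequalities that are valid for every sign of the game value, and the whole passage from the program to the game can be read off from them. No Nash equilibrium has to be verified, no separate positivity argument is needed, and no ray has to be extracted from an unbounded program. We also shorten the proof of the companion result for nonnegative constraint matrices, making a small correction to its dual solution.
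\end{abstract}

\section{Introduction}

The Minimax Theorem of \citet{vN28} and the duality theory of linear programs (LPs) have been linked since the early days of both subjects. A zero-sum game is easily written as a pair of dual LPs. The reverse reduction was begun by \citet{Dan51} and completed by \citet{Adl13}, \citet{BR23}, and \citet{vS24}. In these constructions, a single player's strategy encodes both the primal and the dual solution.

For the assignment problem, \citet{vN53} found a game in which one player solves the primal and the other solves the dual. \citet*{ABV24}, henceforth ABV, extended his construction to all LPs with positive objective and constraint vectors. Their main theorem (Theorem~3.1 in their paper and in this one) has two parts. The first turns maximin strategies into optimal LP solutions if the game value $v^*$ is positive, and into a certificate of unboundedness if it is not. The second goes back: optimal LP solutions give maximin strategies and determine $v^*$, while an unbounded LP forces $v^*\le 0$.

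The first part is immediate from the definitions, and we treat it as ABV do. Nearly all of their proof is devoted to the second part. We replace that argument by the observation that, after rescaling, every primal feasible $\xi$ and every dual feasible $\eta$ satisfy
\[
v^*\,\one\T\xi\le 1\qquad\text{and}\qquad 1\le v^*\,\one\T\eta .
\]
The original proof is already elementary, but these inequalities remove three of its ingredients.
\begin{enumerate}
\item \emph{The equilibrium argument.} ABV check that the normalized LP solutions are mutual best responses, use the fact that a Nash equilibrium consists of maximin strategies, and then compute its payoff. For us, the value comes first, since both inequalities are tight at an optimal pair. The strategies then need only a multiplication by $v^*$.
\item \emph{The positivity step.} In order to normalize, ABV must know beforehand that the LP optimum is positive. Here positivity falls out of the equation $v^*\,\one\T\xi^*=1$.
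\item \emph{The existence of a ray.} For an unbounded LP, ABV start from an unboundedness certificate, whose existence they import from LP theory (their Proposition~2.1), and convert it into a strategy. The first inequality settles this case directly.
\end{enumerate}
Our proof invokes no theorem of linear programming. From game theory it uses only that the game has a value, which the statement of the theorem presupposes. To leave nothing outside the paper, we recall a proof of that fact in Section~\ref{sec:discussion}.

\paragraph{Related Work}
The theorems in Section~\ref{sec:main} and the reductions behind them are due to ABV, and theirs is the only proof of the full main theorem that we know of. Dividing strategies by the game value is classical when the payoffs are positive; see \citet[Section~13-2]{Dan63} and \citet[Section~2]{vS24}. There, positivity is arranged by adding a constant to all payoffs. This is not possible when the LP is the given object, because the shift can turn an unbounded LP into a bounded one. \citet[Theorem~3.1]{Dim23} proves a conic version of the classical correspondence, again assuming a positive value. The case distinction by the sign of the value corresponds to the theorem of \citet{Vil38}; see \citet[Proposition~4]{vS24}.

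The calculation behind our two inequalities is the familiar one for weak duality. What we add is to apply it across the two problems, with one vector taken from the game and the other from the LP. Finally, \citet{AvS26} recently simplified the reductions of Brooks and Reny and of von Stengel. Their proofs concern games built from the combined primal-dual system, rather than the game studied here.

\section{Preliminaries}\label{sec:prelims}

Vectors are compared entry by entry. We write $\one$ and $\zero$ for the all-ones and all-zeros vectors, $e_k$ for the $k$th unit vector, and $[k]=\{1,\dots,k\}$. The data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$ define the LPs
\[
(P)\quad \max\{c\T x : Ax\le b,\ x\ge\zero\},
\qquad
(D)\quad \min\{b\T y : A\T y\ge c,\ y\ge\zero\}.
\]
Following ABV, an \emph{optimal primal-dual pair} consists of feasible $x$ and $y$ with $c\T x=b\T y$. The name is justified by weak duality: all feasible $x$ and $y$ satisfy $c\T x\le y\T Ax\le b\T y$.

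The program $(P)$ is \emph{unbounded} if its objective takes arbitrarily large values at feasible points. An \emph{unboundedness certificate} is a vector $w\ge\zero$ with $Aw\le\zero$ and $c\T w>0$. A feasible program with such a certificate is unbounded, as one sees by adding large multiples of $w$ to a feasible point. An \emph{infeasibility certificate} is a vector $z\ge\zero$ with $A\T z\ge\zero$ and $b\T z<0$. It rules out any feasible $x$, which would give $0\le z\T Ax\le b\T z$.

In the \emph{zero-sum game} with matrix $M\in\mathbb R^{m\times n}$, the row and column players choose \emph{strategies}, that is, probability vectors $p\in\mathbb R^m$ and $q\in\mathbb R^n$. The column player then pays $p\T Mq$ to the row player. Thus $p$ guarantees a gain of at least $\min_j(M\T p)_j$, and $q$ guarantees a loss of at most $\max_i(Mq)_i$. The best guarantees,
\[
u^*=\max_p\min_j\,(M\T p)_j\qquad\text{and}\qquad v^*=\min_q\max_i\,(Mq)_i,
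\]
are attained by compactness, and strategies attaining them form a \emph{pair of maximin strategies}. By the Minimax Theorem, $u^*=v^*$, and this number is the \emph{value} of the game. So $(p,q)$ is a pair of maximin strategies exactly when
\begin{equation}\label{eq:maximin}
p\ge\zero,\quad q\ge\zero,\qquad \one\T p=\one\T q=1,\qquad M\T p\ge v^*\one,\qquad Mq\le v^*\one .
\end{equation}

\section{Proving the Generalized Reduction}\label{sec:main}

We first prove the main theorem, which concerns $b>\zero$ and $c>\zero$. We then deduce the result for $A\ge\zero$.

\subsection{Positive Objective and Constraint Vectors}

Let $b>\zero$ and $c>\zero$, and let $A$ be arbitrary. ABV's game $(G)$ has the matrix $M$ with entries $a_{ij}/(b_ic_j)$. The substitution $\xi_j=c_jx_j$, $\eta_i=b_iy_i$ turns $(P)$ and $(D)$ into
\[
(P')\quad \max\{\one\T\xi : M\xi\le\one,\ \xi\ge\zero\},
\qquad
(D')\quad \min\{\one\T\eta : M\T\eta\ge\one,\ \eta\ge\zero\}.
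\]
It preserves feasibility, objective values, and unboundedness certificates in both directions.

\begin{theorem}[ABV, Theorem~3.1]\label{thm:main}
Let $M$ be any real matrix, and let $v^*$ be the value of $(G)$.
\begin{enumerate}
\item For every pair $(p^*,q^*)$ of maximin strategies:
  \begin{enumerate}
  \item when $v^*>0$, the vectors $q^*/v^*$ and $p^*/v^*$ form an optimal primal-dual pair for $(P',D')$;
  \item when $v^*\le0$, the vector $q^*$ is an unboundedness certificate for $(P')$.
  \end{enumerate}
\item Conversely:
  \begin{enumerate}
  \item every optimal primal-dual pair $(\xi^*,\eta^*)$ for $(P',D')$ satisfies $\one\T\xi^*=\one\T\eta^*>0$ and $v^*=1/\one\T\xi^*$, and $(\eta^*/\one\T\eta^*,\ \xi^*/\one\T\xi^*)$ is a pair of maximin strategies;
  \item unboundedness of $(P')$ implies $v^*\le0$.
  \end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Take any pair $(p^*,q^*)$ satisfying \eqref{eq:maximin}. If $v^*>0$, dividing \eqref{eq:maximin} by $v^*$ shows that $q^*/v^*$ and $p^*/v^*$ are feasible with equal objective values. If $v^*\le0$, then \eqref{eq:maximin} gives $q^*\ge\zero$, $Mq^*\le\zero$, and $\one\T q^*=1$. This is Part~1.

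Now play $p^*$ against any feasible $\xi$ and, separately, $q^*$ against any feasible $\eta$:
\begin{equation}\label{eq:key}
v^*\,\one\T\xi\ \le\ (p^*)\T M\xi\ \le\ 1,
\qquad\qquad
1\ \le\ \eta\T Mq^*\ \le\ v^*\,\one\T\eta .
\end{equation}
If $\one\T\xi$ can be arbitrarily large, the first chain forces $v^*\le0$, which is 2(b). For an optimal pair, the two ends of \eqref{eq:key} coincide, so $v^*\,\one\T\xi^*=v^*\,\one\T\eta^*=1$. As $\xi^*\ge\zero$, the factors are positive. Multiplying the constraints of $(P')$ and $(D')$ by $v^*$ now shows that $(v^*\eta^*,v^*\xi^*)$ satisfies \eqref{eq:maximin}, which is 2(a).
\end{proof}

\paragraph{Why Signs Do Not Matter}
From left to right, the four inequalities in \eqref{eq:key} are the inner products of $M\T p^*\ge v^*\one$ with $\xi$, of $M\xi\le\one$ with $p^*$, of $M\T\eta\ge\one$ with $q^*$, and of $Mq^*\le v^*\one$ with $\eta$. These four multipliers are nonnegative by definition, and nothing is divided by $v^*$ or by an objective value. This is why one computation serves bounded and unbounded programs alike. Note also that 2(b) followed by 1(b) produces a certificate for every unbounded $(P')$. The fact from which the original proof of 2(b) starts has thus become a consequence.

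\subsection{Nonnegative Constraint Matrix}

Now let $A\ge\zero$, and let $b$ and $c$ be arbitrary. ABV reduce this case to the previous one by discarding the rows in $I_0$ and the columns in $J_0\cup J_-$, where
\[
I_0=\{i: b_i=0\},\qquad
J_0=\{j: a_{ij}>0\text{ for some }i\in I_0\},\qquad
J_-=\{j: c_j\le0\}.
\]
Let $(\hat P,\hat D)$ be the LP pair on the remaining rows $I=[m]\setminus I_0$ and columns $J=[n]\setminus(J_0\cup J_-)$, and put
\[
\lambda=\max\bigl(\{0\}\cup\{c_j/a_{ij}: i\in I_0,\ j\in[n],\ a_{ij}>0\}\bigr).
\]
The \emph{extension} $(x^*,y^*)$ of $(\hat x,\hat y)\in\mathbb R^J\times\mathbb R^I$ is obtained by inserting $x^*_j=0$ for $j\notin J$ and $y^*_i=\lambda$ for $i\notin I$. The next theorem lists the outputs of ABV's Algorithm~1 in order, with the one change explained in Remark~\ref{rem:lambda}. Our proof verifies both kinds of optimal output at once and does not appeal to strong duality.

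\begin{theorem}[ABV, Theorem~3.2]\label{thm:nonneg}
Let $A\ge\zero$.
\begin{enumerate}
\item If $b_i<0$ for some $i$, then $e_i$ is an infeasibility certificate for $(P)$. If $b\ge\zero$, then $(P)$ is feasible.
\item For $b\ge\zero$, the program $(P)$ is unbounded exactly when $A$ has a zero column $j$ with $c_j>0$. For any such column, $e_j$ is an unboundedness certificate.
\item Suppose that $b\ge\zero$ and that there is no such column.
  \begin{enumerate}
  \item If $I$ or $J$ is empty, the extension of $(\zero,\zero)$ is an optimal primal-dual pair for $(P,D)$.
  \item If neither is empty, $(\hat P,\hat D)$ has an optimal primal-dual pair, and the extension of any such pair is an optimal primal-dual pair for $(P,D)$.
  \end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
The two certificates are valid because $A\T e_i\ge\zero$ and $Ae_j=\zero$, and $x=\zero$ is feasible when $b\ge\zero$. The remaining implication in Part~2 follows from Part~3 by weak duality.

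In Part~3, each column in $J$ is nonzero but vanishes on $I_0$, so it has a positive entry in a row of $I$. In case (a), $J$ is therefore empty. The restricted LPs then have no primal variables and no dual constraints, and $(\zero,\zero)$ is an optimal pair for them. In case (b), the restricted LPs have positive objective and constraint vectors, and their game matrix is nonnegative with no zero column. The uniform row strategy thus guarantees a positive gain, and Part~1(a) of Theorem~\ref{thm:main} supplies an optimal pair.

It remains to extend an optimal pair. The extension is nonnegative, and both objective values are unchanged because $x^*$ vanishes outside $J$ and $b$ vanishes outside $I$. Since $A$ vanishes on $I_0\times J$, the retained constraints are unchanged, and the primal constraints in $I_0$ read $0\le0$. For $j\in J_-$, we have $(A\T y^*)_j\ge0\ge c_j$. For $j\in J_0$, choose $i\in I_0$ with $a_{ij}>0$; then $(A\T y^*)_j\ge a_{ij}\lambda\ge c_j$.
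\end{proof}

\begin{remark}\label{rem:lambda}
When $J_0\ne\emptyset$, ABV omit $0$ from the maximum defining $\lambda$. For $A=(1)$, $b=0$, and $c=-1$, their algorithm then returns $y^*=-1$, which is infeasible. The two definitions agree whenever theirs is nonnegative. Theorem~\ref{thm:main} is not affected.
\end{remark}

\section{Discussion}\label{sec:discussion}

We close with the role of the Minimax Theorem. The equality $u^*=v^*$ is built into ABV's statement, which speaks of the value of $(G)$, and their proof of 1(a) depends on it. Their proof of 2(a) in effect derives this equality a second time from the LP solutions. Much of our saving comes from using it in both parts.

For completeness, here is a proof of the equality that involves no linear programming. We claim no novelty for it. It is the classical nearest-point argument \citep[see][]{vNM47}, written with a sum of squared positive parts as in \citet{BvN50}.

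\begin{proof}[Proof that $u^*=v^*$]
All strategies satisfy $\min_j(M\T p)_j\le p\T Mq\le\max_i(Mq)_i$, so $u^*\le v^*$. For the reverse inequality, let the strategy $q$ minimize the continuously differentiable function $f(q)=\|(Mq-u^*\one)^+\|_2^2$, where $(\cdot)^+$ is the entrywise positive part. With $r=(Mq-u^*\one)^+$, the gradient of $f$ at $q$ is $2M\T r$. The derivative of $f$ in each direction $e_j-q$ is nonnegative, so
\[
(M\T r)_j\ \ge\ r\T Mq\ =\ u^*\,\one\T r+\|r\|_2^2\qquad\text{for all } j\in[n].
\]
If $r$ were nonzero, the strategy $r/\one\T r$ would guarantee more than $u^*$, which is impossible. Hence $Mq\le u^*\one$, and $v^*\le u^*$.
\end{proof}

\end{document}
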